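# The Computational Price of Incentives for Kidney Chains in a Slightly Semi-Random Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kidney chain is a path that starts at an altruistic donor in a directed compatibility graph. Hospitals own the nodes and may hide some of them to place more of their own patients on the chain. Blum and Gölz showed that adding $o(n)$ random edges to a worst-case graph reconciles long chains with approximately truthful reporting, but their mechanisms solve NP-hard path problems. We determine what is possible in polynomial time.

Fix $m\ge2$ hospitals and add random edges with probability $n^{-1-\delta}$, where $0<\delta<1/(m+1)$. Suppose that the worst-case graph has a chain with at least $n/\log n$ nodes from each of two hospitals. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the best expected chain length that can be guaranteed is $n^{1-o(1)}$ under incentive compatibility alone, $n^{1-\delta\pm o(1)}$ in polynomial time alone, and $n^{1-m\delta\pm o(1)}$ under both requirements. Here, hiding may increase a hospital's utility by a factor $1+o(1)$ plus an additive $n^\delta\operatorname{polylog}n$. The mechanism attaining the last bound must be told which edges are random; no other part of the result needs this.

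Without that information, and without the additive term, we obtain length $n^{1-2\delta-o(1)}$ for $\delta<1/3$ and any number of hospitals. This requires the given chain to stay in each hospital for $n^\delta\operatorname{polylog}n$ steps at a time, and the altruist's hospital to be one of the two large ones. This exponent is also optimal.

## 1 Introduction

An altruistic kidney donor can set off a long sequence of transplants. The altruist gives to a patient whose own donor is incompatible, that donor gives to a second patient, and so on. In the compatibility graph, whose nodes are patient–donor pairs, such a chain is a simple path starting at the altruist. A platform that wants to find a long one faces two obstacles. The hospitals that register the pairs may withhold some of them [3]. And even with all pairs in view, the longest path in a directed graph is NP-hard to approximate within $n^{1-\varepsilon}$ [6].

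Blum and Gölz [8] proposed a way around the first obstacle. They start from an arbitrary graph and add a vanishing number of random edges per node between different hospitals. These edges form no long paths by themselves, but they can join long paths that lie inside hospitals. The resulting mechanism is approximately incentive compatible and nearly matches any chain whose stays within each hospital are long on average.

That mechanism leaves the second obstacle in place. Its incentive properties rest on computing optimal collections of paths, and an approximation algorithm cannot simply be substituted: a hospital may improve the algorithm's output by hiding the nodes that confuse it. We therefore ask how long a chain an incentive-compatible mechanism can find in polynomial time.

We show that few random edges make this question meaningful, and that the two obstacles interact. Incentives alone cost a polylogarithmic factor for a fixed number of hospitals. Computation alone costs a factor equal to the spacing between random edges. Together, they cost this factor *once per hospital*.

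### 1.1 Our Techniques and Results

Let $p$ be the probability of a random edge. The quantity $\sigma=1/(pn)$ is roughly the number of steps that a path takes between two nodes with outgoing random edges. Call an instance *rich* if its worst-case graph has a chain with at least $n/\log n$ nodes from each of two hospitals. In the *labeled* model, the mechanism is told which edges belong to the worst-case graph. In the *unlabeled* model, which is that of [8], it is not.

**Theorem 1.** *Fix $m\ge 2$ and $0<\delta<1/(m+1)$, let $p=n^{-1-\delta}$, and assume $\mathrm{NP}\ne\mathrm{RP}$. In the labeled model, the best expected welfare that can be guaranteed on rich instances is as follows.*

| Requirement | Welfare |
|---|---|
| incentive compatibility | $n^{1-o(1)}$ |
| polynomial time | $n^{1-\delta\pm o(1)}$ |
| both | $n^{1-m\delta\pm o(1)}$ |

*Incentive compatibility here allows gains of a factor $1+o(1)$ plus an additive $\sigma\operatorname{polylog}n$. Labels are used only by the mechanism attaining the last row.*

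The gap can span almost the entire range. For large $m$ and $\delta$ just below $1/(m+1)$, either requirement alone permits a nearly linear exponent, whereas both together permit little more than $n^{1/(m+1)}$. On the positive side, our mechanism also works for $p=1/(n\log n)$. There, $o(n)$ labeled random edges yield a polylogarithmic approximation of the overall longest chain on rich instances.

For chains with long stays in each hospital, as considered in [8], we obtain a tight result without labels. Call an instance *$t$-rich* if the chain witnessing richness stays in each hospital for at least $t$ nodes at a time, and one of its two large hospitals owns the altruist.

**Theorem 2.** *Fix $0<\delta<1/3$ and let $p=n^{-1-\delta}$. In the unlabeled model with any number of hospitals, there is a deterministic polynomial-time mechanism with the following guarantees, which hold with high probability. On every instance, hiding increases a hospital's utility by at most a factor $1+o(1)$. On $\sigma\lceil\log_2n\rceil^8$-rich instances, the welfare is at least $n^{1-2\delta}/\operatorname{polylog}n$.*

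*Unless $\mathrm{NP}=\mathrm{RP}$, the exponent $1-2\delta$ cannot be improved, even for two hospitals, although depth-first search attains $1-\delta$ on the same instances.*

The lower bounds exploit that hiding nodes can reveal the solution of a hard problem. A hospital may own gadgets with about $\sigma$ nodes that an efficient algorithm can cross only by a short route. By hiding everything except the long route, the hospital multiplies its utility per crossing by $\sigma$. The mechanism must respond by dividing the number of crossings by $\sigma$, and each hospital can force this response in turn.

Our mechanisms make exactly this response, and three ingredients let them do so efficiently.

- **Fractional packings.** We replace disjoint long paths by a linear program over paths whose *endpoints* are spread out. It does not ask for any path to be long.
- **Stitching with lookahead.** Random edges round such packings to a single chain. The chain uses whole paths from the packings, so we control each hospital's share of it.
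- **Averaging over prices.** We charge a fictitious price for each hospital's nodes and average the optimal packings over all prices. Each hospital's share becomes an average of its marginal contributions, which hiding cannot increase.

Section 3 proves the lower bounds and treats each requirement in isolation. Section 4 presents the simple mechanism behind Theorem 2, and Section 5 the mechanism behind Theorem 1. Section 6 discusses other modeling choices.

### 1.2 Related Work

The model, the long-segments benchmark, and the idea of stitching paths with random edges are due to Blum and Gölz [8], whose paper is closest to ours. Other positive results on hospital incentives concern short cycles, in worst-case graphs [2] or under random ownership [7]. Dughmi and Ghosh [11] study polynomial-time mechanisms without money for assignment problems in which agents hide edges.

For worst-case directed graphs, Matsakis and Veselý [15] find paths of length $\Omega(\log^2n/\log\log n)$ whenever a polynomially long path exists. Our gadget adapts the recursive construction that Björklund, Husfeldt, and Khanna [6] used for their hardness result. Krivelevich, Reichman, and Samotij [14] show that $\varepsilon n$ random edges create a linear-length path in any connected undirected graph of bounded degree. Our analysis of depth-first search combines their grouping of nodes with the argument of Ben-Eliezer, Krivelevich, and Sudakov [5].

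Gaps between efficient algorithms and efficient truthful mechanisms are a central topic in mechanism design with money [4, 10, 18]. The observation that restricting an input to its optimal solution can expose a heuristic goes back to Nisan and Ronen [17]. The identity behind our price average is the envelope formula used for truthful payments [1, 16]; we use it to set allocations instead. Cole, Gkatzelis, and Goel [9] also obtain truthfulness without money by withholding part of an allocation.

## 2 Model

The numbers $n$ and $p\le1/n$ are public. An *instance* consists of a directed *base graph* with at most $n$ nodes, a partition of its nodes into hospitals $V_1,\dots,V_m$, and an altruist $\alpha\in V_a$. Nodes have distinct names in $[n]$. Each ordered pair of nodes from different hospitals becomes a *random edge* independently with probability $p$. We write
$$\sigma=1/(pn),\qquad \lambda=\lceil\log_2n\rceil,\qquad\gamma=1/\lambda.$$
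Throughout, $n$ is large, and we ignore the rounding of $p$ to finite precision.

Each hospital reports a subset of its nodes, and $\alpha$ is always reported. The mechanism sees the induced subgraph, including names and owners, and returns a path from $\alpha$. In the labeled model, it also sees which edges are base edges. Paths are simple, and their length is their number of nodes. The *welfare* is the length of the returned path $\pi$, and hospital $i$ has utility $u_i(\pi)=|\pi\cap V_i|$.

An edge within a hospital is *internal*. The *segments* of a path are its maximal internal subpaths, and the edges between them are *hops*. An instance is *rich* if some base path from $\alpha$ has at least $n/\lambda$ nodes in each of two hospitals. It is *$t$-rich* if this path can be chosen so that all its segments have length at least $t$ and one of the two hospitals is $a$.

We consider the following desiderata.

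- **Welfare $W$** on a class of instances: on each of them, truthful reports lead to a path of length at least $W$.
- **$(\rho,\beta)$-incentive compatibility:** on every instance, if the other hospitals are truthful, no report gives a hospital more than $\rho$ times its truthful utility plus $\beta$.
- **Polynomial running time** in $n$.

The first two can be required *in expectation*, for each fixed report, or *with high probability*, for all reports simultaneously. The randomness consists of the random edges and the mechanism's coins, and failure probabilities must tend to zero uniformly over instances. Our lower bounds hold under either reading. Our two main mechanisms fail with probability at most $1/n$, so they satisfy both readings after increasing $\beta$ by one.

Finally, two integers in $\{0,\dots,n\}$ are in the same *class* if both are zero or both lie in the same interval $[(1+\gamma)^j,(1+\gamma)^{j+1})$. There are at most $2\lambda^2$ classes.

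## 3 Lower Bounds

**Theorem 3.** *Fix $m\ge2$, $\delta\in(0,1)$, and $\kappa>0$, and let $p=n^{-1-\delta}$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time mechanism, even in the labeled model, has any of the following properties for all large $n$.*

*(a) It has welfare $n^{\kappa}\cdot n/\sigma$ on $n/(4m)$-rich instances.*

*(b) It is $(n^{o(1)},\sigma n^{o(1)})$-incentive compatible and has welfare $n^\kappa\max\{n/\sigma^m,\sigma\}$ on rich instances.*

*(c) For $m=2$, it is $(n^{o(1)},\sigma n^{o(1)})$-incentive compatible and has welfare $n^\kappa\max\{n/\sigma^2,\sigma\}$ on $\sigma\lambda^8$-rich instances.*

### 3.1 A Gadget That Hiding Can Solve

Given a directed graph $H$ with four distinct terminals, it is NP-complete to decide whether there are node-disjoint paths from $v_1$ to $w_1$ and from $v_2$ to $w_2$ [12]. We subdivide every edge of $H$ once and let $N$ be the resulting number of nodes.

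The gadget $\Gamma_0$ is a directed path with $N$ nodes, whose first node is its *entry* and whose last node is its *exit*. The gadget $\Gamma_d$ consists of a copy of $H$ and two copies of $\Gamma_{d-1}$, its *children*. We add edges from $w_1$ to the entry of the first child, from the exit of the first child to the entry of the second, and from the exit of the second to $v_2$. The entry of $\Gamma_d$ is $v_1$, and its exit is $w_2$. It has fewer than $2^{d+1}N$ nodes.

**Lemma 4.** *If $H$ is a no-instance, every path in $\Gamma_d$ has length at most $(4d+1)N$. If $H$ is a yes-instance, $\Gamma_d$ has an induced subgraph that is a path from entry to exit. Its length is $2^dN+(2^d-1)c$, where $c\le N$ is the total length of the two disjoint paths.*

*Proof.* Fix a path, and call a subgadget *open* if it contains the path's first or last node. Suppose that a subgadget is not open but one of its children meets the path. The subgadget has a single incoming edge and a single outgoing edge, and so does the union of its children. Hence the path runs from $v_1$ to $w_1$ in its copy of $H$, passes through the children, and runs from $v_2$ to $w_2$. This is impossible in a no-instance.

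In a no-instance, therefore, every subgadget meeting the path is the root or a child of an open subgadget. At most two subgadgets per level are open, so at most $4d+1$ subgadgets meet the path. Each has $N$ nodes outside its children.

In a yes-instance, keep all copies of $\Gamma_0$ and the two disjoint paths in every copy of $H$. Because the edges of $H$ were subdivided, these nodes induce exactly one path, which has the stated length. ∎

We call this induced path the *solved* gadget.

### 3.2 One Hospital at a Time

Fix a constant $0<\varepsilon<\min\{\delta,1-\delta\}/10$, and let $n=\lceil N^{1/\varepsilon}\rceil$. Choose $d$ so that $b=2^{d+1}N$ lies in $[b_0/2,b_0]$, where $b_0$ is

$$n/m\ \text{ for (a)},\qquad \sigma n^{-\varepsilon}\ \text{ for (b)},\qquad \sigma n^{\varepsilon}\ \text{ for (c)}.$$

The instance $I_0$ consists of $k=m\lfloor n/(mb)\rfloor$ copies of $\Gamma_d$, called *blocks*. The exit of each block has an edge to the entry of the next. The blocks are owned by hospitals $1,2,\dots,m,1,2,\dots$ in turn, and the altruist is the first entry.

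For a yes-instance, let $I_j$ be the instance in which the blocks of hospitals $1,\dots,j$ are solved. Hospital $j$ turns $I_{j-1}$ into $I_j$ by hiding a fixed set of nodes. A block has at most $b$ nodes, and a solved block has at least $b/2$. The path through all solved blocks contains at least $n/(4m)$ nodes of each hospital, so every $I_j$ belongs to the class named in the respective part of the theorem.

We draw the random edges for $I_0$ and restrict them to each $I_j$. Every segment of a path lies within one block. The next lemma says that a mechanism cannot use the random edges to avoid a hospital whose blocks are solved. Let $\ell_*=\sigma n^{-2\varepsilon}$.

**Lemma 5.** *In cases (b) and (c), there is a constant $g$ such that the following holds with probability at least $1-1/n$. For every $j\ge1$ and every path in $I_j$, any $g$ consecutive segments include a segment of hospital $j$ with length at least $\ell_*$.*

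*Proof.* Call a hop *random* if it is not a base edge. Let $r=\lceil4/\varepsilon\rceil$.

For (b), let $g=(m+2)r$. Consider sequences of $g-1$ distinct hops in $I_0$, each leaving the block that the preceding hop entered. There are at most $n$ starting blocks and $2^g$ patterns of base and random hops. A base hop is determined by its block. A random hop has at most $bn$ possibilities, each present with probability $p$, and $bnp\le n^{-\varepsilon}$. The expected number of sequences with at least $r$ random hops is thus at most $n2^gn^{-\varepsilon r}\le2^gn^{-3}$.

If no such sequence exists, any $g$ consecutive segments split into at most $r$ runs joined by base hops. One run has at least $m+2$ segments. Its inner segments cross at least $m$ consecutive blocks from entry to exit. One of these blocks belongs to $j$, and crossing it takes at least $b/2\ge\ell_*$ nodes.

For (c), let $g=2r+2$. Starting at the first node of a segment of the other hospital, consider the ways to finish that segment, hop into $j$, take fewer than $\ell_*$ nodes there, and hop out. We record only the two hops. They cannot both be base edges, since $\ell_*<b/2$. Give each random hop weight $p$. The possibilities have total weight at most

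- $b\cdot np\cdot\ell_*\cdot np$ if both hops are random;
- $\ell_*\cdot np$ if the first is a base edge;
- $b\cdot k\ell_*\cdot p$ if the second is a base edge, because the first must then land among the last $\ell_*$ nodes of a block.

Since $b\ge\sigma$ and $bk\le n$, the sum is at most $3b\ell_*/\sigma^2\le3n^{-\varepsilon}$. A violation of the lemma contains $r$ such moves in succession, with distinct hops. The expected number of these sequences is at most $n(3n^{-\varepsilon})^r\le3^rn^{-3}$ for each $j$. ∎

*Proof of Theorem 3.* Fix a polynomial-time mechanism, and name the nodes of $I_0$ by a uniformly random injection into $[n]$. Let $\pi_j$ be the mechanism's output on $I_j$, using the same coins for all $j$. Say that $\pi_j$ is *revealing* if it has a segment longer than $(4d+1)N$ in an unsolved block.

Because the names are random, the mechanism's input for $I_j$ can be sampled from $H$ and the number $c$ of Lemma 4, without knowing a solution. Suppose that, for every large yes-instance, some $\pi_j$ is revealing with probability at least $1/n$. We could then try all $j$ and all $c\le N$, repeat each trial $O(n)$ times, and accept upon seeing a revealing path. By Lemma 4, we would never accept a no-instance, so $\mathrm{NP}=\mathrm{RP}$.

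We may therefore fix an arbitrarily large yes-instance for which each $\pi_j$ is revealing with probability less than $1/n$. By a Chernoff bound, there are at most $2pn^2=2n/\sigma$ random edges, except with probability $1/n$.

Let $y_j$ be the number of segments of $\pi_j$. Note that $(4d+1)N\le n^{2\varepsilon}$. Except with probability $O(1/n)$, we have
$$y_0\le k+2n/\sigma,\qquad |\pi_0|\le n^{2\varepsilon}y_0.\tag{1}$$
In case (a), $k\le2m$, so the welfare on $I_0$ is $O(n^{1+2\varepsilon}/\sigma)$. This proves (a) for small enough $\varepsilon$.

In cases (b) and (c), again except with probability $O(1/n)$, all $j\geq1$ satisfy
$$u_j(\pi_{j-1})\le n^{2\varepsilon}y_{j-1},\qquad y_j\le g\,\bigl(u_j(\pi_j)/\ell_*+1\bigr).\tag{2}$$
The first inequality holds because the blocks of $j$ are unsolved in $I_{j-1}$, and the second by Lemma 5. Incentive compatibility for hospital $j$ in $I_{j-1}$ gives
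$$u_j(\pi_j)\le n^\varepsilon u_j(\pi_{j-1})+\sigma n^\varepsilon.\tag{3}$$
Together, (2) and (3) imply $y_j\le n^{6\varepsilon}(y_{j-1}/\sigma+1)$. By (1), $y_0\le n^{1+2\varepsilon}/\sigma$. Since $n^{6\varepsilon}\le\sigma$, iterating yields
$$|\pi_m|\le b\,y_m\le n^{(6m+3)\varepsilon}\cdot\frac n{\sigma^m}+m\sigma n^{7\varepsilon}.$$
For small enough $\varepsilon$, this contradicts the welfare guarantee for some naming of $I_m$.

If the mechanism's guarantees hold with high probability, all these inequalities hold simultaneously with high probability. If they hold in expectation, take expectations in (1) and (2). The left-hand sides are at most $n$, so the exceptional event adds only $O(1)$ to each inequality, and the same calculation applies. ∎

### 3.3 Discussion of Lower Bounds

Part (a) shows that the guarantee of Blum and Gölz cannot be achieved in polynomial time for these values of $p$, even when the benchmark's segments have linear length. Parts (b) and (c) are stronger, and neither requirement explains them by itself. We verify this with two baselines in the unlabeled model.

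**Proposition 6.** *There is an exponential-time mechanism that is $(1+\gamma,0)$-incentive compatible for every outcome of its coins. On every graph, its expected welfare is at least a $1/\bigl(2(2\lambda^2)^m\bigr)$ fraction of the length of the longest chain.*

*Proof.* Draw a uniformly random class for each hospital. Return a chain whose utilities lie in these classes if one exists, and $(\alpha)$ otherwise. If such a chain exists after hiding, it also exists under truthful reports, so hiding gains at most a factor $1+\gamma$. With probability at least $(2\lambda^2)^{-m}$, the classes are those of the longest chain. ∎

**Proposition 7.** *Suppose that a base path from $\alpha$ contains at least $L$ nodes from each of two hospitals. With probability at least $1-2e^{-pL^2/60}$, every depth-first search from $\alpha$ finds a path of length at least $pL^2/800-1$.*

The proof is in Appendix A. On rich instances, it gives welfare $\Omega(n/(\sigma\lambda^2))$ in linear time. Together with Theorem 3(a), these propositions establish the first two rows of Theorem 1.

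## 4 A Simple Polynomial-Time Mechanism

By Lemma 4, we cannot hope to find long paths inside a hospital. Stitching, however, needs less. It suffices to have many possible entry points, each of which can reach many possible exit points, along routes that do not all share a few nodes.

Let $F$ be a set of base edges known to the mechanism, and let $s$ be an integer. A *packing for hospital $h$* assigns nonnegative weights to $F$-paths whose first and last nodes lie in $V_h$, subject to three constraints.

- **(P1)** At most weight $1$ starts at any node, and at most weight $1$ ends at any node.
- **(P2)** At most weight $1/s$ has any given pair of first and last nodes.
- **(P3)** At most weight $s$ contains any given node.

The total weight $|x|$ of a packing $x$ is at most $n$. Reducing weights preserves all three constraints.

**Lemma 8.** *If there are $q$ disjoint $F$-paths, each containing $2s$ nodes of hospital $h$, then $h$ has a packing of weight $qs$ supported on their subpaths.*

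*Proof.* On each path, give weight $1/s$ to the subpath from each of the first $s$ nodes of $h$ to each of the last $s$ nodes of $h$. ∎

**Lemma 9 (Stitching).** *Let $K\ge1$ and $s\ge64K^2\sigma\lambda$. Suppose that the following are given and do not depend on the random edges:*

- *packings $x_1,\dots,x_T$ for hospitals $h_1,\dots,h_T$, with $h_j\ne h_{j+1}$ and $|x_j|\ge n/K$;*
- *bounds $\ell_j$ on the lengths of the paths in $x_j$, with $s+\sum_j\ell_j\le n/(4Ks)$;*
- *$F$-paths of length at most $s$ from $\alpha$ to at least $s/2$ distinct nodes outside $V_{h_1}$.*

*Then, with probability at least $1-1/n$, a deterministic polynomial-time procedure finds a chain $P_0P_1\cdots P_T$. Here $P_0$ is one of the given paths from $\alpha$, and $P_j$ lies in the support of $x_j$. Otherwise, the procedure reports failure.*

*Proof.* Let $D=\lceil s/(4K)\rceil$. At the start of stage $j$, we have fixed $P_0,\dots,P_{j-2}$. We also hold $D$ candidates for $P_{j-1}$, each of which extends the fixed prefix to a chain. The candidates have distinct last nodes, all outside $V_{h_j}$. In stage $1$, they are $D$ of the given paths from $\alpha$.

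Mark the last nodes of the candidates as *spent*. For a candidate $Q$, call a path of $x_j$ *available* if it avoids $Q$ and the fixed prefix, and its last node is not spent. Call a node $u$ *good for $Q$* if available paths from $u$ have at least $D$ distinct last nodes.

We count the good nodes. By (P3), the paths meeting $Q$ or the prefix have weight at most $n/(4K)$. At most $TD\le n/(4K)$ nodes are ever spent, so by (P1), paths ending at spent nodes have weight at most $n/(4K)$. By (P2), available paths starting at nodes that are not good have weight at most $n(D-1)/s\le n/(4K)$. Thus, weight at least $n/(4K)$ starts at good nodes. By (P1), there are at least $n/(4K)$ of them.

The procedure looks for an edge from the last node of some candidate $Q$ to a node $u$ that is good for $Q$. If it finds one, it fixes $P_{j-1}=Q$ and takes $D$ available paths from $u$ with distinct last nodes as its new candidates. After stage $T$, it appends any candidate.

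In each stage, at least $Dn/(4K)\ge sn/(16K^2)$ pairs would serve as this edge. All of them join different hospitals. None was inspected in an earlier stage, because earlier stages inspected only pairs leaving nodes that were already spent. Conditional on the past, the stage therefore fails with probability at most
$$\exp\bigl(-psn/(16K^2)\bigr)\le e^{-4\lambda}\le n^{-4}.$$
A union bound over $T\le n$ stages completes the proof. ∎

Our first mechanism alternates between two hospitals. It chooses the number of rounds so that neither hospital's utility depends on the lengths of its own paths.

> **Mechanism 1 (unlabeled model).** Let $F$ be the set of internal edges. Set $K=8\lambda^3$, $s=\lceil64K^2\sigma\lambda\rceil$, and $R=n/(32Ks)$.
>
> 1. For each hospital, compute a maximum-weight packing on paths of length at most $2s$, using only that hospital's subgraph. Call the hospital *active* if the weight is at least $n/(4\lambda)$.
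> 2. Return $(\alpha)$ if $a$ is inactive, if no other hospital is active, or if fewer than $s$ nodes are reachable from $\alpha$ in $F$. Otherwise, let $h$ be the active hospital other than $a$ with the smallest index.
> 3. For $i\in\{a,h\}$, restrict the packing to its heaviest class of path lengths. Let $\ell_i$ be the lower endpoint of that class.
> 4. Schedule $\lfloor R/(\ell_a\ell_h)\rfloor$ rounds, each consisting of the packing of $h$ followed by the packing of $a$.
> 5. Apply Lemma 9, starting with the paths to the first $s$ nodes of a breadth-first search from $\alpha$ in $F$. Return the chain, or $(\alpha)$ upon failure.

The linear program in Step 1 can be solved in polynomial time (Appendix B).

**Theorem 10.** *Suppose that $\sigma^3\le n/\lambda^{26}$. For any number of hospitals, with probability at least $1-1/n$, Mechanism 1 is $(1+O(\gamma),0)$-incentive compatible. On $\sigma\lambda^8$-rich instances, it also has welfare $\Omega\bigl(n/(\sigma^2\lambda^{17})\bigr)$.*

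*Proof.* We have $s=\Theta(\sigma\lambda^7)$ and $1\le\ell_i\le2s$. The assumption implies $R\ge4s^2\lambda$.

*Success.* Each restricted packing has weight at least $n/(4\lambda\cdot2\lambda^2)=n/K$. The scheduled length bounds sum to at most $2(\ell_a+\ell_h)R/(\ell_a\ell_h)\le4R$, and $s+4R\le n/(4Ks)$. Under truthful reports, the schedule depends only on internal edges, so Lemma 9 applies.

Because $R/(\ell_a\ell_h)\ge\lambda$, rounding the number of rounds loses at most a $\gamma$ fraction. Moreover, $|P_0|\le s\le\gamma R/\ell_h$. Whenever stitching succeeds, under any reports, we obtain
$$(1-\gamma)\frac R{\ell_h}\le u_a\le(1+2\gamma)\frac R{\ell_h},\qquad(1-\gamma)\frac R{\ell_a}\le u_h\le(1+\gamma)\frac R{\ell_a}.\tag{4}$$

*Welfare.* In a $\sigma\lambda^8$-rich instance, each segment of the witnessing path has length at least $2s$. At least half of its nodes can thus be covered by disjoint subpaths of length $2s$. By Lemma 8, both large hospitals are active. The first segment provides $s$ nodes reachable from $\alpha$. Hence the mechanism passes Step 2, and (4) gives welfare at least $(1-\gamma)R/(2s)=\Omega(n/(\sigma^2\lambda^{17}))$.

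*Incentives.* Hiding cannot make an inactive hospital active or enlarge the set reachable from $\alpha$. So if the truthful run stops in Step 2, every manipulated run does too. Otherwise, a hospital other than $a$ and $h$ cannot become selected, and its utility remains zero. Hospital $a$ cannot change $h$ or $\ell_h$. Hospital $h$ cannot change $\ell_a$, and it receives nothing if it becomes inactive. By (4), neither gains more than a factor $1+O(\gamma)$. ∎

Theorem 2 follows from Theorem 10, Theorem 3(c), and Proposition 7.

## 5 Competing with Arbitrary Chains

### 5.1 Strengthening Mechanism 1

We now let $F$ be the set of all base edges, which the mechanism knows in the labeled model. A path in a packing can then contain nodes of every hospital. By hiding nodes, one hospital can affect how many nodes of *other* hospitals these paths contain, so the argument for Mechanism 1 no longer applies.

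Instead, we let a packing earn one unit per unit of weight and pay a price $\theta_i$ for each node of hospital $i$. At price $1$, the hospital is never worth using. The amount of it that is used, integrated over prices from $0$ to $1$, equals the profit that it adds when it is free. Hiding can only reduce this profit.

A second difficulty is that Lemma 9 cannot use packings of very small weight. We must discard such parts of a solution without materially changing any hospital's share. To ensure this, the optimization also pays a small fee for allowing paths with many nodes of a hospital.

Fix $m$ and set
$$B=m^2(2\lambda^2)^{2m},\qquad \tau=\frac n{64m\lambda^2},\qquad K=\frac{2Bn}{\gamma\tau},$$
$$s=\lceil64K^2\sigma\lambda\rceil,\qquad Z=16s\lambda,\qquad\eta=\frac1{16mKs}.$$
The numbers $B$ and $K$ are polylogarithmic, and $s$ and $Z$ are $\sigma\operatorname{polylog}n$. The hypothesis of Theorem 11 below ensures that $8Ks^2\le n$ and $2Z\le n$.

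A *pair* $(P,Q)$ consists of an $F$-path $P$ with both ends in some hospital $h$ and an $F$-path $Q$ with both ends in some hospital $h'\ne h$. The two paths may intersect. Let
$$z_i(P,Q)=|P\cap V_i|+|Q\cap V_i|.$$
A *pair packing* $x$ assigns nonnegative weights to pairs so that the induced weights on the paths $P$ satisfy (P1)–(P3), and so do the induced weights on the paths $Q$. Write $|x|\le n$ for its total weight and $z(x)=\sum x(P,Q)\,z(P,Q)$.

Let $J=\lceil\log_2Z\rceil$. Define caps $c(0)=0$ and $c(r)=2^{r-1}$ for $1\le r\le J+1$. The largest cap lies in $[Z,2Z]$, and $J+1\le2\lambda$. For $\theta\in[0,1]^m$, let
$$\Psi(\theta)=\max_{r,x}\Bigl(|x|-\theta\cdot z(x)-\tau\sum_ir_i\Bigr).\tag{5}$$
The maximum ranges over $r\in\{0,\dots,J+1\}^m$ and over pair packings $x$ all of whose pairs satisfy $z_i\le c(r_i)$ for every $i$. The function $\Psi$ is nonincreasing in each coordinate, and $0\le\Psi\le n$.

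We discretize the prices. Let $q=1-\gamma$, $M=2\lambda^2$, and $\Theta=\{1,q,\dots,q^M\}$, so that $q^M\le n^{-2}$. Give a price $\xi\in\Theta$ the weight $\omega(\xi)=\gamma\xi$. These weights sum to at most $1$. The weight of a price vector is the product of the weights of its coordinates.

> **Mechanism 2 (labeled model).**
>
> 1. If fewer than $s$ nodes are reachable from $\alpha$ in $F$, return $(\alpha)$.
> 2. For each $\theta\in\Theta^m$, compute an optimal solution $(r^\theta,x^\theta)$ of (5).
> 3. Split each $x^\theta$ into at most $B$ *buckets*. Two pairs share a bucket if they agree on $h$, on $h'$, and on the classes of all the numbers $|P\cap V_i|$ and $|Q\cap V_i|$. Discard buckets of weight less than $n/K$.
> 4. For each remaining bucket of $x^\theta$ with weight $w$, schedule $\lfloor\eta\,\omega(\theta)\,w\rfloor$ rounds. A round consists of the bucket's packing of paths $P$ and its packing of paths $Q$.
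> 5. Apply Lemma 9, starting with paths to the first $s$ nodes of a breadth-first search from $\alpha$ in $F$. Return the chain, or $(\alpha)$ if the schedule is empty or stitching fails.

In Step 5, we order the two packings within each round as follows. For the first round, one of its two hospitals owns at most half of the $s$ search nodes, and this hospital goes first. In each later round, one of its two hospitals differs from that of the preceding packing, and this hospital goes first. The mechanism solves polylogarithmically many linear programs, each in polynomial time (Appendix B).

### 5.2 Main Result

**Theorem 11.** *For every $m\ge2$, there is a constant $C$ such that the following holds whenever $\sigma^{m+1}\le n/\lambda^C$. With probability at least $1-1/n$, Mechanism 2 is $(1+O(\gamma),\sigma\operatorname{polylog}n)$-incentive compatible. On rich instances, it also has welfare at least $n/(\sigma^m\operatorname{polylog}n)$.*

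Together with Theorem 3(b), this gives the last row of Theorem 1. For the proof, define hospital $i$'s *target* $\mu_i$ and its *average marginal contribution* $\Phi_i$ by
$$\mu_i=\eta\sum_{\theta\in\Theta^m}\omega(\theta)\,z_i(x^\theta),\qquad\Phi_i=\eta\sum_{\theta_{-i}\in\Theta^{m-1}}\omega(\theta_{-i})\,\Delta_i(\theta_{-i}),$$
where $\Delta_i(\theta_{-i})=\Psi(0,\theta_{-i})-\Psi(1,\theta_{-i})\ge0$ and the displayed $0$ and $1$ occupy coordinate $i$. We show that the target is close to a quantity that hiding cannot increase, that the mechanism delivers the target, and that the targets are large.

**Lemma 12.** *For all reports, $q(\Phi_i-\eta)\le\mu_i\le\Phi_i$. Hospital $i$ cannot increase $\Phi_i$ by hiding nodes.*

*Proof.* Fix $\theta_{-i}$. Let $\psi(\xi)=\Psi(\xi,\theta_{-i})$, and let $\zeta_k=z_i(x^\theta)$ for $\theta_i=q^k$. The feasible set of (5) does not depend on the prices, so
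$$\psi(\xi)\ge\psi(q^k)+(q^k-\xi)\zeta_k\qquad\text{for all }\xi\in[0,1].$$
Taking $\xi=q^{k+1}$, and for $k\ge1$ also $\xi=q^{k-1}$, gives
$$q\bigl(\psi(q^k)-\psi(q^{k-1})\bigr)\le\gamma q^k\zeta_k\le\psi(q^{k+1})-\psi(q^k).$$
Both sides telescope. Every feasible $x$ has $z_i(x)\le2Zn\le n^2$, so $\psi(0)-\psi(q^M)\le1$. Therefore,
$$q\bigl(\psi(0)-\psi(1)-1\bigr)\le\sum_{k=0}^M\omega(q^k)\zeta_k\le\psi(0)-\psi(1).$$
Multiplying by $\eta\,\omega(\theta_{-i})$ and summing over $\theta_{-i}$ proves the first claim.

Hiding shrinks the feasible set, so it cannot increase $\Psi(0,\theta_{-i})$. At $\theta_i=1$, any pair containing a node of $i$ has nonpositive profit and can be removed. Hence $\Psi(1,\theta_{-i})$ does not depend on the report of $i$. ∎

**Lemma 13.** *For all reports, $u_i\le(1+\gamma)\mu_i+s$. If the truthful run passes Step 1, then, with probability at least $1-1/n$, all hospitals satisfy*
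$$u_i\ge\frac{1-\gamma}{1+\gamma}\,\mu_i-2ZB|\Theta|^m.$$

*Proof.* We first bound the effect of discarding buckets. Fix $\theta$, write $(r,x)=(r^\theta,x^\theta)$, and suppose that $r_i\ge1$. Consider removing all pairs with $z_i>c(r_i-1)$ and decreasing $r_i$ by one. This saves $\tau$ and loses at most the removed weight. By optimality, the removed weight is at least $\tau$. Each removed pair has $z_i\ge c(r_i)/2$, so
$$z_i(x)\ge\tau\,c(r_i)/2.$$
This inequality also holds for $r_i=0$. The discarded buckets have total weight at most $Bn/K=\gamma\tau/2$. They therefore account for at most a $\gamma$ fraction of $z_i(x)$.

Next, consider one bucket of weight $w$. Let $\underline z_i\le2Z$ be the sum of the lower endpoints of its two classes for hospital $i$. Any choice of a path $P$ and a path $Q$ from the bucket contributes between $\underline z_i$ and $(1+\gamma)\underline z_i$ nodes of $i$. Likewise, the bucket contributes between $w\underline z_i$ and $(1+\gamma)w\underline z_i$ to $z_i(x)$.

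Summing over buckets, the scheduled rounds give $i$ at most $(1+\gamma)\mu_i$ nodes. The initial path adds at most $s$. For the lower bound, each of the at most $B|\Theta|^m$ floors in Step 4 costs at most $2Z$ nodes. Together with the loss from discarded buckets, this gives the claimed bound whenever stitching succeeds or the schedule is empty.

It remains to check the hypotheses of Lemma 9. Under truthful reports, the schedule depends only on base edges. Every scheduled packing has weight at least $n/K$. By Lemma 12, the length bounds sum to at most
$$(1+\gamma)\sum_i\mu_i\le2\sum_i\Phi_i\le2m\eta n=\frac n{8Ks},$$
and $s\le n/(8Ks)$. ∎

**Lemma 14.** *On a rich instance under truthful reports,*
$$\sum_i\Phi_i\ge\frac{\eta n}{32\lambda\,(8Z)^{m-1}}.$$

*Proof.* Take a base path witnessing richness, and let $h$ be one of its two large hospitals. Divide the nodes of $h$ on this path into groups of $2s$ consecutive ones, ignoring a remainder. There are at least $n/(4s\lambda)$ groups, and the subpaths that they span are disjoint. At most $n/(8s\lambda)$ of these subpaths are longer than $8s\lambda$. By Lemma 8, hospital $h$ has a packing of weight $n/(8\lambda)$ on paths of length at most $8s\lambda$.

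The same holds for the other large hospital. Coupling the two packings gives a pair packing of weight $n/(8\lambda)$ in which every pair has total length at most $Z$. Let $\Theta_0=\{\xi\in\Theta:\xi\le1/(2Z)\}$. Using this pair packing with the largest caps shows that
$$\Psi(\theta)\ge\frac n{16\lambda}-2m\lambda\tau=\frac n{32\lambda}\qquad\text{for all }\theta\in\Theta_0^m.$$
On the other hand, $\Psi(1,\dots,1)=0$. Raise the coordinates of $\theta$ to $1$ one at a time. Since $\Psi$ is nonincreasing, the loss in step $i$ is at most the corresponding value of $\Delta_i$. Hence
$$\sum_{i=1}^m\Delta_i(\underbrace{1,\dots,1}_{i-1},\theta_{i+1},\dots,\theta_m)\ge\frac n{32\lambda}.\tag{6}$$

The prices in $\Theta_0$ have total weight $\omega_0\ge q/(2Z)-n^{-2}\ge1/(8Z)$. Also, $\omega(1)=\gamma\ge1/(8Z)$. Draw the coordinates of $\theta$ independently from $\Theta_0$, in proportion to $\omega$. Keeping only the corresponding terms in the definition of $\Phi_i$ gives
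$$\Phi_i\ge\eta\,\gamma^{i-1}\omega_0^{m-i}\;\mathbb E\,\Delta_i(1,\dots,1,\theta_{i+1},\dots,\theta_m).$$
Summing over $i$ and applying (6) proves the lemma. ∎

*Proof of Theorem 11.* If the truthful run stops in Step 1, so does every manipulated run. Otherwise, condition on the event of Lemma 13. By Lemmas 12 and 13, truthful reporting gives
$$u_i\ge(1-O(\gamma))\,\Phi_i-\sigma\operatorname{polylog}n.$$
Consider any other report of hospital $i$, with target $\mu_i'$ and average marginal contribution $\Phi_i'$. The resulting utility is at most
$$(1+\gamma)\mu_i'+s\le(1+\gamma)\Phi_i'+s\le(1+\gamma)\Phi_i+s.$$
This proves incentive compatibility.

A rich instance passes Step 1. Summing the truthful utilities and applying Lemma 14 gives welfare at least $n/(\sigma^m\operatorname{polylog}n)-\sigma\operatorname{polylog}n$. For large enough $C$, the first term is at least twice the second. ∎

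## 6 Alternative Modeling Assumptions

*Hiding edges.* Both mechanisms keep their guarantees if a hospital can also hide edges incident to its nodes. In Mechanism 1, this still cannot activate a hospital or change the other hospital's path lengths. In Mechanism 2, it still shrinks the feasible set without changing $\Psi(1,\theta_{-i})$.

*Knowledge of $p$.* Our mechanisms use $p$ to choose $s$. A lower bound on $p$ suffices, with guarantees in terms of that bound, since additional random edges only help in Lemma 9.

*Labels.* Mechanism 2 needs labels because its linear program must be independent of the edges used for stitching. Blum and Gölz suggest transplants across blood types as one interpretation of random edges, and a platform could recognize those. We do not know whether the exponent $1-m\delta$ can be attained on all rich instances without labels.

*Diverting the chain.* Blum and Gölz also prevent hospitals from diverting the chain into their own subgraphs, a property that they call matching-time incentive compatibility. Our mechanisms do not have it. For $p=n^{-1-\delta}$ with $0<\delta<1$, no polynomial-time mechanism does unless $\mathrm{NP}=\mathrm{RP}$. In the instance for Theorem 3(a), the altruist starts an internal path of length $\Omega(n)$, while the entire returned chain has length $O(n^{1-\delta+2\varepsilon})$.

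## 7 Discussion

In the slightly semi-random model, the cost of combining incentives with efficient computation is governed by the spacing $\sigma$ between random edges. An algorithm that ignores incentives loses a factor $\sigma$. An incentive-compatible one loses $\sigma^2$ against chains with long segments and, with labels, $\sigma^m$ against arbitrary chains. In the ranges of Theorems 1 and 2, these losses are optimal up to $n^{o(1)}$ factors.

The results are asymptotic, and our polylogarithmic factors are far too large for practical use. Beyond the removal of labels, two questions remain open. The first is whether the same exponents can be attained with exact incentive compatibility. The second concerns benchmarks whose segments are polynomially longer than $\sigma$: Mechanism 1 still applies to them, but we have not shown that it is optimal there.

## Appendix A: Proof of Proposition 7

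Let $k=\lfloor pL^2/100\rfloor$. We have $k\le L$ because $p\le1/n$, and we may assume $k\ge1$. For each of the two hospitals, form $k$ groups of $\lfloor L/k\rfloor\ge L/(2k)$ of its nodes, consecutive along the given base path. The subpaths spanned by the groups of one hospital are disjoint.

Fix at least $k/2$ groups of one hospital and at least $k/4$ groups of the other. There are at least $L^2/32$ potential random edges from the former to the latter. By a union bound, some such choice has no random edge with probability at most
$$2\cdot4^k\,e^{-pL^2/32}\le2e^{-pL^2/60}.$$
Assume that this event does not occur.

During depth-first search, every node is unvisited, on the stack, or finished. The stack is a path from $\alpha$, and no edge leads from a finished node to an unvisited one. All nodes of the base path are eventually finished. Consider the first moment at which one hospital has at least $k/2$ entirely finished groups, and let $S$ be the stack. More than $k/2$ groups of the other hospital are not entirely finished.

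Deleting $S$ splits the base path into at most $|S|+1$ subpaths. On each of them, all unvisited nodes precede all finished nodes. If a group is neither entirely finished nor entirely unvisited, its span contains a node of $S$ or one of the at most $|S|+1$ switches from unvisited to finished. The second hospital thus has at most $2|S|+1$ such groups.

If $2|S|+1\le k/4$, at least $k/4$ of its groups are entirely unvisited. A random edge then leads from a finished node to an unvisited one, which is impossible. Hence $|S|>k/8-1/2\ge pL^2/800-1$. ∎

## Appendix B: Solving the Linear Programs

For fixed $\theta$ and $r$, problem (5) is a linear program with polynomially many constraints and one variable per pair. The program in Mechanism 1 has the same form, with one variable per path. If the dual of such a program has a polynomial-time separation oracle, an optimal primal solution with polynomial support can be computed in polynomial time [13, Section 6.5].

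The dual variables assign nonnegative costs to first nodes, last nodes, pairs of endpoints, and visited nodes. In (5), there are separate costs for $P$ and $Q$, and each visit to hospital $i$ additionally costs $\theta_i$. Separation asks for a cheapest admissible path or pair.

For Mechanism 2, dynamic programming finds the cheapest *walk* for every first node, last node, and vector of visit counts in $\{0,\dots,n\}^m$. For fixed $m$, this table has polynomial size. We then try all combinations of two entries that have the required endpoint owners and whose counts together respect the caps. Removing loops from a walk preserves its endpoints and increases neither its cost nor any count. The cheapest pair of walks therefore yields a cheapest pair of paths.

For Mechanism 1, the table needs only the two endpoints and the length. Its running time is thus polynomial for any number of hospitals.
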